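# Rounding Wasserstein AutoEncoders: Exact Prior Matching at Bounded Capacity in a Compact Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein autoencoders replace the constraint that the codes follow the prior by a penalty. The known justification uses encoders of unlimited capacity. We prove a version in which the capacity of the encoder, its Lipschitz constant, stays under control. The latent space is a closed connected $k$-manifold, such as a hypersphere, and the prior has a positive $C^1$ density. The data live in a compact doubling metric space, and balls of radius $r$ have mass at most $r^s$ for some $s>k$. No smoothness of the data is assumed.

Let $1\le p<\infty$, let $L$ exceed a fixed constant, and consider any $L$-Lipschitz encoder whose latent $p$-Wasserstein loss is $W$. We show that it can be rounded to a deterministic encoder that matches the prior exactly, in two ways. One moves the encoder by at most $(1+\eta)W$ in $L^p$, where $W$ is unavoidable, and multiplies the capacity by a power of $1/\eta$. The other raises the capacity only to $(1+\eta)L$ and, for small $W$, moves the encoder by $O(\eta^{-1-k/p}W)$. This exponent is optimal, already on tori. As a consequence, exactly matched $L$-Lipschitz encoders attain the transport cost between the data and any Lipschitz generator up to $O(L^{-1/2})$, which is optimal in the worst case.

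## 1 INTRODUCTION

A generative autoencoder has two tasks. It must reconstruct the data $P_X$, and the distribution $Q_Z$ of its codes, the aggregated posterior, must equal the prior $P_Z$ from which new samples are drawn. Optimal transport explains why these tasks suffice. The Wasserstein distance between the data and the model $P_G$ is the least reconstruction error among probabilistic encoders with $Q_Z=P_Z$ (Tolstikhin et al., 2018).

Patrini et al. (2019) made this principle easier to use. They showed that deterministic encoders suffice. They also showed that the constraint can be replaced, without loss, by the penalty $\gamma W_p(Q_Z,P_Z)$, where $\gamma$ is the Lipschitz constant of the generator. This identity underlies their Sinkhorn autoencoder.

The identity limits the capacity of the generator but places no limit on the encoder. Its proof passes through measurable transport maps, which may be discontinuous. Patrini et al. point out that matching can be infeasible for encoders of limited capacity, and suggest that a low-dimensional latent space should remove the difficulty. This leaves open what the penalty means for the encoders that are actually trained. *If an encoder has bounded capacity and a small latent loss, is it close to an encoder of similar capacity that satisfies the constraint?*

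We answer this question for closed latent manifolds with regular priors, and for data of dimension larger than the latent dimension. The precise assumptions are in Section 2.1.

First, we prove that the latent loss of a Lipschitz encoder equals, up to a factor $1+\eta$, its distance to the exactly matched encoders of comparable capacity. Without a capacity bound, this is the projection property familiar from polar factorization (Brenier, 1991). Our version keeps the Lipschitz constant under control even for singular data.

Second, we show that a relative increase $\eta$ in capacity is enough, however small $\eta$ is. The distance is still linear in the loss. For small losses we determine the optimal worst-case order of the factor, which is $\eta^{-1-k/p}$.

Third, we derive the bounded-capacity form of the autoencoding identity. Its worst-case error has order $L^{-1/2}$, with an exponent that does not depend on either dimension.

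## 2 PRINCIPLES OF AUTOENCODING AT BOUNDED CAPACITY

### 2.1 OPTIMAL TRANSPORT AND LIPSCHITZ ENCODERS

Write $\mu=P_X$ and $\nu=P_Z$, and fix $p\in[1,\infty)$. Balls are closed, $f_\#$ denotes push-forward, and $\Pi(\mu,\nu)$ is the set of couplings. We assume the following throughout.

- **(A1)** The data space $(\mathcal X,d)$ is compact and doubling: every ball is covered by $C_{\mathcal X}$ balls of half the radius. Moreover $\mu(B(x,r))\le r^s$ for all $x$ and $r$.
- **(A2)** The latent space $\mathcal Z$ is a compact connected smooth Riemannian manifold without boundary, with dimension $k\ge1$ and distance $\rho$. The prior has a positive $C^1$ density $q$.
- **(A3)** There is a bottleneck: $s>k$.

A bound $\mu(B(x,r))\le (r/R)^s$ reduces to (A1) by rescaling $d$. Thus (A1) covers every bounded density on a finite union of compact $s$-dimensional submanifolds of Euclidean space, as well as fractal distributions. The density may be discontinuous or vanish, and its support may be disconnected.

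The letters $C,c$ denote positive constants that depend only on $\mathcal Z,\nu,C_{\mathcal X},s,p$. They may change from line to line. Named constants have the same dependence.

For encoders $f,g:\mathcal X\to\mathcal Z$ put
$$
W(f)=W_p(f_\#\mu,\nu),\qquad \operatorname{dist}_p(f,g)=\Big(\int\rho(f,g)^p\,d\mu\Big)^{1/p}.
$$
We call $W(f)$ the *latent loss*, and we call $Q$ *exact* if $Q_\#\mu=\nu$. The triangle inequality gives
$$
|W(f)-W(g)|\le \operatorname{dist}_p(f,g). \tag{1}
$$
In particular, no exact encoder is closer to $f$ than $W(f)$.

### 2.2 THE PENALIZED OBJECTIVE

Let $G$ be a $\gamma$-Lipschitz generator from $\mathcal Z$ into a metric space containing $\mathcal X$. Set $P_G=G_\#\nu$ and
$$
\operatorname{Rec}(f)=\Big(\int d\big(x,G(f(x))\big)^p\,d\mu(x)\Big)^{1/p}.
$$
The identity of Tolstikhin et al. (2018), which follows from the gluing lemma, reads
$$
W_p(P_X,P_G)^p=\min_{\Gamma\in\Pi(\mu,\nu)}\int d(x,G(z))^p\,d\Gamma. \tag{2}
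$$
Patrini et al. (2019) obtain from the triangle inequality that
$$
W_p(P_X,P_G)\le \operatorname{Rec}(f)+\gamma W(f), \tag{3}
$$
and show that the infimum over unrestricted $f$ gives equality. At capacity $L$, the constrained and penalized problems are
$$
\operatorname{Con}(L)=\inf_{\substack{\operatorname{Lip}Q\le L\\ Q\text{ exact}}}\operatorname{Rec}(Q),\qquad
\operatorname{Pen}_\beta(L)=\inf_{\operatorname{Lip}f\le L}\big\{\operatorname{Rec}(f)+\beta W(f)\big\}.
$$
Clearly $\operatorname{Pen}_\beta(L)\le\operatorname{Con}(L)$. The difficulty lies in the opposite direction.

### 2.3 THEORETICAL CONTRIBUTIONS

The main result does not involve the generator.

**Theorem 2.1 (Rounding).** *Assume (A1)–(A3). There are constants $L_0,\alpha,C\ge1$ such that the following holds for every $\eta\in(0,\frac12]$, every $L\ge L_0$ and every $L$-Lipschitz encoder $f$.*

*(a) There is an exact encoder $Q$ with $\operatorname{Lip}Q\le(1+\eta)L$ and $\operatorname{dist}_p(f,Q)\le C\eta^{-\alpha}W(f)$. If $W(f)\le\eta^\alpha$, it can be chosen with*
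$$
\operatorname{dist}_p(f,Q)\le C\,\eta^{-1-k/p}\,W(f).
$$

*(b) There is an exact encoder $Q$ with $\operatorname{Lip}Q\le\eta^{-\alpha}L$ and*
$$
W(f)\le\operatorname{dist}_p(f,Q)\le(1+\eta)\,W(f).
$$

The two parts cannot be merged, because the exponent in (a) is optimal.

**Theorem 2.2.** *Let $\nu$ be uniform on the flat torus $\mathcal Z=\mathbb R^k/\mathbb Z^k$. Let $\mathcal X=\mathcal Z\times[0,2^{k+2}]$ and $s=k+1$. For every $0<\eta\le\frac1{8(k+1)}$ and every integer $L\ge1$, there are distributions $\mu$ satisfying (A1) and $L$-Lipschitz encoders $f$, with $W(f)>0$ arbitrarily small, such that every exact $Q$ with $\operatorname{Lip}Q\le(1+\eta)L$ satisfies*
$$
\operatorname{dist}_p(f,Q)\ge c\,\eta^{-1-k/p}\,W(f).
$$

For the autoencoding objective we obtain the following.

**Theorem 2.3.** *Assume (A1)–(A3). Let $G$ be $\gamma$-Lipschitz, $L\ge L_0$ and $\eta\in(0,\frac12]$. Then*
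$$
\begin{aligned}
\operatorname{Con}\big((1+\eta)L\big)&\le\operatorname{Pen}_\beta(L)\le\operatorname{Con}(L) &&\text{if }\beta\ge C\eta^{-\alpha}\gamma,\\
\operatorname{Con}\big(\eta^{-\alpha}L\big)&\le\operatorname{Pen}_\beta(L)\le\operatorname{Con}(L) &&\text{if }\beta\ge(1+\eta)\gamma.
\end{aligned} \tag{4}
$$
*Moreover, with $\Delta=\max_{x,z}d(x,G(z))$ and any $\beta\ge\gamma$,*
$$
W_p(P_X,P_G)^p\le\operatorname{Pen}_\beta(L)^p\le\operatorname{Con}(L)^p\le W_p(P_X,P_G)^p+\frac{C(1+\gamma)\Delta^{p-1}}{\sqrt L}. \tag{5}
$$
*For every $(\mathcal Z,\nu)$ and $p$, the order $L^{-1/2}$ is attained by worst-case Euclidean data with $s=k+1$.*

The upper bounds are proved in Appendices A–F and the lower bounds in Section 5. We add three comments.

i.) Averaging optimal couplings of fresh minibatches gives a coupling of $f_\#\mu$ and $\nu$. Hence $W(f)^p$ is at most the expected minibatch matching cost. The Hungarian loss of Patrini et al. therefore bounds the distance to an exact encoder of similar capacity.

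ii.) The bound (5) passes, with adjusted constants, to any prior that is a Lipschitz image of a prior in (A2). Apply it to the composed generator, and then compose the encoder with the same map. For instance, squaring the coordinates maps the uniform distribution on a sphere to the Dirichlet prior $\mathrm{Dir}(1/2)$.

iii.) The Gaussian prior has to be excluded. A continuous encoder of compactly supported data has bounded range, so it cannot match a Gaussian exactly.

## 3 THE ROUNDING SCHEME

### 3.1 THREE OPERATIONS

Composing $f$ with a transport map in latent space does not work. The measure $f_\#\mu$ may have atoms, and no such map can split them. The correction must use information in $x$ that $f$ has discarded. We combine three operations.

i.) *Find the local scale of the mismatch.* From an optimal coupling of $f_\#\mu$ and $\nu$ we build a slowly varying function $\sigma$ on $\mathcal Z$. After smoothing at scale $\sigma(z)$, the two measures have densities that differ by $O(\eta)$ near $z$. Because $\sigma$ may vary, its $L^p$ norm can be kept linear in $W(f)$.

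ii.) *Correct the mismatch with noise.* We add noise of size $\sigma$ and then apply a flow of Moser type, whose Lipschitz constant is $1+O(\eta)$. The result is a stochastic encoder with aggregated posterior exactly $\nu$.

iii.) *Read the noise from the data.* We replace the noise by a Lipschitz random field on $\mathcal X$ whose range of dependence is about $r=\sigma/(\eta L)$. This adds $O(\eta L)$ to the Lipschitz constant. A latent ball of radius $\sigma$ has mass about $\sigma^k$, while a data ball of radius $r$ has mass at most $r^s$. Since $s>k$, a small latent ball receives many independent contributions. Some realization of the field therefore has a much smaller loss than $f$.

### 3.2 ONE ROUND

> **Algorithm 1: Rounding step**
>
> **Input:** an $L$-Lipschitz encoder $f$ and a parameter $\eta$.
> 1. Build the scale $\sigma$ for $f_\#\mu$ (Lemma B.1).
> 2. Build the noisy correction $\Phi_u:\mathcal Z\to\mathcal Z$ (Lemma C.1).
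> 3. Draw a noise field $\xi$ on $\mathcal X$ at scale $\sigma(f(x))/(20\eta L)$ (Appendix D).
>
> **Output:** $g(x)=\Phi_{\xi(x)}(f(x))$.

This construction acts on the population distributions. It satisfies the following estimate.

**Proposition 3.1.** *Under (A1)–(A3) there are constants $\eta_0,\vartheta,A>0$ with the following property. Let $0<\eta\le\eta_0$ and $L\ge1$, and let $f$ be $L$-Lipschitz with $W(f)\le\eta^{k+3}$. Then there is an encoder $g$ with*
$$
\operatorname{Lip}g\le(1+C\eta)L,\qquad \operatorname{dist}_p(f,g)\le C\eta^{-1-k/p}W(f),\qquad W(g)\le\eta^{-A}W(f)^{1+\vartheta}.
$$

The loss decreases superlinearly, so we can halve $\eta$ in each round. The capacities then stay bounded and the limit is exact. This gives Theorem 2.1(a) for small losses. For part (b) we first follow a nearly optimal coupling that has only short jumps, and then apply (a) to the remaining error.

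## 4 RELATED WORK

Rubenstein et al. (2018) study the difficulties of deterministic Wasserstein autoencoders whose latent dimension is too large. The statistical analysis of Chakraborty and Bartlett (2024) assumes that an exact Hölder encoder exists. Neither work estimates the distance from a given encoder to the exact ones.

For measurable maps, that distance equals $W(f)$, by the equality of the Monge and Kantorovich values for non-atomic measures (Pratelli, 2007). In the quadratic Euclidean case, the nearest exact map is the measure-preserving factor of Brenier (1991). These results give no Lipschitz bound. The closest results with regularity concern equal dimensions. De Pascale et al. (2016) prove that Lipschitz transport maps are dense among couplings of regular densities on star-shaped domains. Policastro (2017) estimates the distance from a deformation to volume-preserving maps in terms of its Jacobian. We know of no earlier bound that is linear in the Wasserstein loss and retains the Lipschitz constant of the given map.

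Existence of regular transport maps is classical under smoothness or convexity assumptions (Moser, 1965; Caffarelli, 2000). McCann and Pass (2020) treat optimal maps between unequal dimensions. For rough densities in equal dimensions there are obstructions (Burago and Kleiner, 1998; McMullen, 1998; Dymond et al., 2018). Keleti et al. (2014) show that a compact metric space of Hausdorff dimension above $k$ has a Lipschitz map onto a $k$-cube. They prescribe neither a measure nor a map to be approximated.

Several tools in our proof are borrowed. The scale function uses Vitali and Whitney covers (Stein, 1970), and the flow is that of Moser (1965). The bound on optimal jumps for $p>1$ adapts Bouchitté et al. (2007). We also use the random partitions of Gupta et al. (2003) and the rounding argument of Beck and Fiala (1981). That random fields spread out measures of large dimension is familiar from the theory of occupation densities (Geman and Horowitz, 1980). Removing an error by corrections at finer and finer scales goes back to Nash (1954).

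## 5 LOWER BOUNDS

### 5.1 THE COST OF KEEPING THE CAPACITY

*Proof of Theorem 2.2.* Put $M=8(k+1)$, and let $t>0$ be small in terms of $\eta,k,p$. Define $h$ on $\mathcal Z$ to be $M\eta$ on $B(0,t)$, $-\eta$ on the rest of $B(0,(M+1)^{1/k}t)$, and zero elsewhere. Then $h$ has mean zero.

Let $\mu$ have density $1+h(Lx)$ at $(x,y)$ with respect to normalized volume. This density is at most $2$, so (A1) holds. Let $f(x,y)=Lx$. Then $f_\#\mu$ has density $1+h$. The radial monotone rearrangement moves only points of $B(0,Ct)$, each by at most $C\eta t$. Hence
$$
0<W(f)\le C\eta\,t^{1+k/p}. \tag{6}
$$

Let $Q$ be exact and $(1+\eta)L$-Lipschitz. Choose $j\in\{0,\dots,L-1\}^k$ and $y$ uniformly at random, and consider the slice
$$
F(z)=Q\big((z+j)/L,\,y\big),\qquad z\in[-\tfrac12,\tfrac12]^k.
$$
Each $F$ is $(1+\eta)$-Lipschitz. The push-forwards $F_\#((1+h)\,dz)$ average to $\nu$, and
$$
\operatorname{dist}_p(f,Q)^p\ge\tfrac12\,\mathbb E\int\rho(F(z),z)^p\,dz.
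$$

Call $F$ *far* if it moves a point of $B(0,\frac14)$ by more than $\frac18$. A far slice contributes at least $c$ to the integral. If far slices have probability above $\eta$, the claim follows from (6) for small $t$. Assume that their probability is at most $\eta$.

On $B(0,\frac14)$, every other slice lifts to a $(1+\eta)$-Lipschitz map into $\mathbb R^k$ that is within $\frac18$ of the identity. By Brouwer's fixed point theorem its image contains $B'=B(0,t/2)$. It therefore sends mass at least $(1-\eta)(1+\eta)^{-k}\nu(B')$ to $B'$.

Call such a slice *still* if it moves every point of $B(0,t)$ by at most $t/2$. Then already $F(B(0,t))\supset B'$, and the factor $1-\eta$ improves to $1+M\eta$. Exactness gives
$$
1+2k\eta\ge(1+\eta)^k\ge(1-\eta)^2+M\eta\,\mathbb P(F\text{ is still}).
$$
So still slices have probability at most $\frac14$, and at least half of the slices are neither far nor still.

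For such a slice there is $z_0\in B(0,t)$ with $F(z_0)=z_0+ue$, where $|e|=1$ and $u>t/2$. Let $z=z_0-w$, with $\langle w,e\rangle\ge|w|/2$ and $|w|\le t/(8\eta)$. Then
$$
|F(z)-z|\ge|w+ue|-(1+\eta)|w|\ge\frac u2-\eta|w|\ge\frac t8.
$$
These points $z$ have volume at least $c(t/\eta)^k$. Hence $\operatorname{dist}_p(f,Q)\ge c\,\eta^{-k/p}t^{1+k/p}$, and (6) completes the proof. ∎

### 5.2 THE RATE $L^{-1/2}$

Choose a Lipschitz function $h:\mathcal Z\to[-\frac\pi2,\frac\pi2]$ that takes each endpoint value with $\nu$-probability $\frac13$. A clipped affine function of the distance from a point will do. Put
$$
\mathcal X=[0,2]^{k+1}\times[-1,1]^2,\qquad G(z)=(0,\sin h(z),\cos h(z)),\qquad \epsilon=1/\lceil\sqrt L\,\rceil.
$$
The data point is $X=(u,y)$ with $u$ uniform on $[0,2]^{k+1}$, so (A1) holds with $s=k+1$. An independent choice determines $y$:

- With probability $\frac23$, set $y=(\epsilon\sin(\pi u_1/\epsilon),-1)$.
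- Otherwise set $y=(\sin h(Z),\cos h(Z))$, where $Z\sim\nu$ is conditioned on $|h(Z)|<\frac\pi2$.

The quantities $C_{\mathcal X},\gamma,\Delta$ do not depend on $L$.

On the first component, the point of $G(\mathcal Z)$ nearest to $X$ is the endpoint given by the sign of $y_1$. On the second it is $(0,y)$. The nearest point thus has law $P_G$, and so $W_p(P_X,P_G)^p=\mathbb E\,d(X,G(\mathcal Z))^p$.

On the first component all distances to $G(\mathcal Z)$ lie in $[1,C]$. Expanding their squares gives
$$
|x-G(z)|^p-d(x,G(\mathcal Z))^p\ge c\,\big(|y_1|-y_1\sin h(z)+\cos h(z)\big).
$$
Let $f$ be $L$-Lipschitz. Insert $z=f(x)$ and integrate over one period in $u_1$, which has length $2\epsilon$. If $h\circ f$ has no zero on the period, its sign is opposite to that of $y_1$ on half of it, and the integral is at least $c\epsilon^2$. If it has a zero, then $\cos(h\circ f)\ge\frac12$ on an interval of length $c/L$.

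Summing over the $1/\epsilon$ periods and integrating over the other coordinates gives
$$
\operatorname{Rec}(f)^p\ge W_p(P_X,P_G)^p+cL^{-1/2}.
$$
This proves the last statement of Theorem 2.3. By averaging, the same lower bound holds for stochastic encoders that are $L$-Lipschitz for each value of their noise. ∎

### 5.3 THE BOTTLENECK CONDITION

An exact $L$-Lipschitz encoder forces $\mu(B(x,r))\le C(Lr)^k$, so the mass bound with exponent $k$ is necessary. It is not sufficient, as two known results show for the uniform prior on a torus.

For $k\ge2$, there is a positive continuous density on $[0,1]^k$ that no Lipschitz map into $\mathbb R^k$ pushes to Lebesgue measure on its image (Dymond et al., 2018, Theorem 4.1 and Lemma 2.4). An exact encoder for the normalized density, followed by folding the torus onto a cube and a dilation, would be such a map.

For $k=1$, there is a compact planar set of positive length that has no Lipschitz map onto a segment (Vitushkin et al., 1963). A Frostman measure on this set has no exact Lipschitz encoder onto the circle.

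Hence (A3) cannot be weakened to $s\ge k$.

## 6 CONCLUSION

Under (A1)–(A3), the latent Wasserstein loss measures how far a Lipschitz encoder is from an exact one of similar capacity. The penalty of Patrini et al. (2019) thus keeps its meaning when the encoder is constrained, and Theorems 2.1 and 2.2 quantify the extra capacity needed. The results concern Lipschitz maps and population distributions. They do not address fixed network architectures or the cost of computing the rounding, and the constants may grow quickly with the dimensions.

## A COVERS, PARTITIONS AND AVERAGING

We use that $\nu(B(z,t))\le Ct^k$ for all $t$, and that $\nu(B(z,t))\ge ct^k$ for $t\le\max(1,\operatorname{diam}\mathcal Z)$. For functions on $\mathcal Z$, $\|\cdot\|_p$ is the $L^p(\nu)$ norm.

Let $r$ be a positive $\frac1{20}$-Lipschitz function on $\mathcal X$ or on $\mathcal Z$. Choose a maximal disjoint family of balls $B(x_j,r_j/5)$ with $r_j=r(x_j)$. It is finite by compactness, and the balls $B(x_j,r_j)$ cover the space by maximality. On $B(x_j,4r_j)$ we have $\frac45r_j\le r\le\frac65r_j$. By doubling, each point lies in at most $C$ of the balls $B(x_j,4r_j)$. We call this a *Whitney cover* for $r$.

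**Lemma A.1.** *Take a Whitney cover of $\mathcal X$, a finite measure $\mu'$ on $\mathcal X$, and $\epsilon\in(0,\frac12]$. There is a Borel partition into sets $E_j\subset B(x_j,2r_j)$ such that the cutoff*
$$
\theta(x)=\min\Big\{1,\frac{d(x,\mathcal X\setminus E_j)}{\epsilon r_j}\Big\},\qquad x\in E_j,
$$
*satisfies $\mu'(\theta<1)\le C\epsilon\,\mu'(\mathcal X)$.*

*Proof.* Draw $t_j$ uniformly from $[r_j,2r_j]$, and put $E_j=B(x_j,t_j)\setminus\bigcup_{i<j}B(x_i,t_i)$. If $\theta(x)<1$, some ball $B(x_i,t_i)$ separates $x$ from a point within distance $\frac54\epsilon r(x)$. Then $|t_i-d(x,x_i)|\le\frac54\epsilon r(x)$, which forces $x\in B(x_i,4r_i)$. At most $C$ indices $i$ qualify, and for each the event has probability at most $C\epsilon$. Integrate in $x$ and choose a realization. ∎

The next lemma turns exactness on average into a small loss for one realization.

**Lemma A.2.** *Let $\sigma:\mathcal Z\to(0,1]$ be $\frac1{20}$-Lipschitz with maximum $\sigma_*$. Let $f$ be an encoder and $\Lambda>0$. Let $g$ be a jointly measurable random encoder such that*

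1. *$\rho(g(x),f(x))\le C\sigma(f(x))$ for all $x$, almost surely;*
2. *$\mathbb E\,g_\#\mu=\nu$;*
3. *$g(x)$ and $g(x')$ are independent whenever $d(x,x')>5\sigma(f(x))/\Lambda$.*

*Then $\|\sigma\circ f\|_{L^p(\mu)}\le C\|\sigma\|_p$, and*
$$
\big(\mathbb E\,W(g)^p\big)^{1/p}\le C\big(\sigma_*^{s-k}\Lambda^{-s}\big)^{1/(2p+k)}\|\sigma\|_p.
$$

*Proof.* Take a Whitney cover $B(z_i,\sigma_i)$ for $\sigma$, and a Borel partition of $\mathcal Z$ into sets $D_i\subset B(z_i,\sigma_i)$. Disjointness of the smaller balls gives
$$
\sum_i\sigma_i^{k+p}\le C\|\sigma\|_p^p. \tag{7}
$$
Let $\mu_i$ be the restriction of $\mu$ to $f^{-1}(D_i)$, and let $\nu_i=\mathbb E\,g_\#\mu_i$. Both $g_\#\mu_i$ and $\nu_i$ live on $B(z_i,C\sigma_i)$, and $\sum_i\nu_i=\nu$. Their common mass is therefore at most $C\sigma_i^k$. Together with (7), this proves the first claim.

Put $\omega=\sigma_*^{s-k}\Lambda^{-s}$ and $\kappa=\omega^{1/(2p+k)}$. If $\kappa\ge1$, any coupling of $g_\#\mu_i$ with $\nu_i$ gives the second claim.

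Otherwise, cut $B(z_i,C\sigma_i)$ into at most $C\kappa^{-k}$ sets $I$ of diameter at most $\kappa\sigma_i$. The covariance of $\mathbf 1_I(g(x))$ and $\mathbf 1_I(g(x'))$ is at most $\mathbb P(g(x)\in I)$, and it vanishes for the pairs in condition 3. By (A1),
$$
\operatorname{Var}\big(g_\#\mu_i(I)\big)\le(6\sigma_i/\Lambda)^s\,\nu_i(I)\le C\omega\,\sigma_i^k\,\nu_i(I).
$$
The Cauchy–Schwarz inequality gives
$$
\sum_I\mathbb E\,\big|g_\#\mu_i(I)-\nu_i(I)\big|\le C(\kappa^{-k}\omega)^{1/2}\sigma_i^k=C\kappa^p\sigma_i^k.
$$
Match as much mass as possible inside each $I$, and match the rest inside the ball. The expected cost is at most $C\kappa^p\sigma_i^{k+p}$. Sum over $i$ and use (7). ∎

## B THE SCALE OF THE MISMATCH

Let $m$ be a probability measure on $\mathcal Z$, and put $W=W_p(m,\nu)$. Draw $(z_0,z_1)$ from an optimal coupling $\pi$. Join the two points by a measurably chosen minimizing geodesic $(z_t)_{0\le t\le1}$ of constant speed $\ell=\rho(z_0,z_1)$. The total flux of the coupling is the measure
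$$
v(E)=\mathbb E\Big[\ell\int_0^1\mathbf 1_E(z_t)\,dt\Big].
$$
From now on, $\eta_0\le\frac1{20}$ is a sufficiently small constant.

**Lemma B.1.** *Let $\eta\le\eta_0$ and $0<W\le\eta^{k+3}$. There is a smooth function $\sigma:\mathcal Z\to(0,\eta]$ with*
$$
|\nabla\sigma|\le\eta,\qquad|\nabla^2\sigma|\le\eta/\sigma, \tag{8}
$$
$$
\|\sigma\|_p\le C\eta^{-1-k/p}W,\qquad\max\sigma\le 3(W/\eta)^{p/(k+p)}, \tag{9}
$$
$$
v\big(B(y,2\sigma(y))\big)\le C\eta\,\sigma(y)^{k+1}\quad\text{for all }y. \tag{10}
$$
*If $p>1$, then also $\ell\le\sigma(z_0)$ almost surely.*

*Proof. Construction.* Define
$$
\lambda(E)=\eta^{-p}\,\mathbb E\Big[\ell^p\int_0^1\mathbf 1_E(z_t)\,dt\Big].
$$
This measure has total mass $(W/\eta)^p$. Call $B(w,t)$ *heavy* if $t>0$ and $\lambda(B(w,t))>t^{k+p}$. For a small constant $c_0$, put
$$
\sigma_0(z)=\max\Big\{W/\eta,\ \sup_{B(w,t)\text{ heavy}}\big(t-c_0\eta\,\rho(z,w)\big)\Big\}.
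$$
This function is $c_0\eta$-Lipschitz and at most $(W/\eta)^{p/(k+p)}$. No ball $B(z,t)$ with $t>\sigma_0(z)$ is heavy.

By Vitali's lemma there are disjoint heavy balls $B(w_i,t_i)$ such that every heavy ball of radius $t$ meets one with $t_i\ge t/2$. Hence
$$
\sigma_0^p\le(W/\eta)^p+\sum_i(2t_i)^p\,\mathbf 1_{B(w_i,\,Ct_i/\eta)}.
$$
Since $\sum_i t_i^{k+p}\le\lambda(\mathcal Z)$, integration gives $\|\sigma_0\|_p^p\le C\eta^{-k}(W/\eta)^p$.

Take a Whitney cover for $\sigma_0$ with centres $y_j$. Let $\chi_j$ be a smooth partition of unity supported in the doubled balls, with $|\nabla^i\chi_j|\le C\sigma_0^{-i}$ for $i=1,2$. Set $\sigma=2\sum_j\sigma_0(y_j)\chi_j$. Then $\sigma_0<\sigma\le3\sigma_0$, which proves (9). It also gives $\sigma\le3\eta^{(k+2)/(k+1)}\le\eta$. Finally,
$$
\nabla^i\sigma(z)=2\sum_j\big(\sigma_0(y_j)-\sigma_0(z)\big)\nabla^i\chi_j(z)
$$
has norm at most $Cc_0\eta\,\sigma(z)^{1-i}$, with $C$ independent of $c_0$. A small $c_0$ gives (8).

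*The flux.* Put $a=\sigma(y)$. A geodesic with $\ell\le\eta a$ that meets $B(y,2a)$ ends in $B(y,3a)$. Since $z_1\sim\nu$, these geodesics contribute at most $C\eta a^{k+1}$ to $v(B(y,2a))$. The others satisfy $\ell\le(\eta a)^{1-p}\ell^p$, so they contribute at most
$$
(\eta a)^{1-p}\eta^p\,\lambda(B(y,2a))\le C\eta a^{k+1}.
$$
This proves (10).

*The jumps.* Let $p>1$, and fix $c_1>0$ with $2(\frac12+2c_1)^p<1$. Take $(z_0,z_1)\in\operatorname{supp}\pi$ with $\ell>0$ and midpoint $w$. Every $(z_0',z_1')\in\operatorname{supp}\pi$ with $z_1'\in B(w,c_1\ell)$ has length greater than $c_1\ell$. Otherwise
$$
\rho(z_0,z_1')^p+\rho(z_0',z_1)^p\le2\big(\tfrac12+2c_1\big)^p\ell^p<\ell^p,
$$
contradicting the cyclical monotonicity of $\operatorname{supp}\pi$.

These pairs have total mass at least $c\ell^k$. The last arc of length $c_1\ell$ of each of their geodesics lies in $B(z_0,\ell)$. Hence $\lambda(B(z_0,\ell))\ge c\eta^{-p}\ell^{k+p}$. For small $\eta_0$ this ball is heavy, and so $\ell\le\sigma_0(z_0)$. ∎

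## C AN EXACT CORRECTION WITH NOISE

Fix a smooth isometric embedding $\mathcal Z\subset\mathbb R^N$. Define a Lipschitz, periodic map $\Xi:\mathbb R^{N\times4}\to\mathbb R^N$ by
$$
\Xi(\zeta)_i=\frac1{4\sqrt N}\sum_{l=1}^4\operatorname{dist}(\zeta_{il},\mathbb Z).
$$
Let $U=\Xi(V)$, with $V$ uniform on $[0,1]^{N\times4}$. Then $|U|\le\frac12$. The coordinates of $U$ are independent, and each is a sum of four independent uniform variables. So $U$ has a compactly supported $C^2$ density $\varphi$.

**Lemma C.1.** *In the setting of Lemma B.1, there are maps $\Phi_u:\mathcal Z\to\mathcal Z$, for $|u|\le1$, with $\mathbb E\,(\Phi_U)_\#m=\nu$ and*
$$
\operatorname{Lip}\Phi_u\le1+C\eta,\qquad\rho(\Phi_u(z),z)\le C\sigma(z),\qquad\rho(\Phi_u(z),\Phi_{u'}(z))\le C\sigma(z)|u-u'|.
$$

*Proof. Step 1: adding noise.* Let $\Psi(z,w)=\exp_z(\operatorname{pr}_zw)$, where $\operatorname{pr}_z$ is the orthogonal projection onto $T_z\mathcal Z$. Put $S_u(z)=\Psi(z,\sigma(z)u)$. Then $\rho(S_u(z),z)\le\sigma(z)$, and $S_u(z)$ is $C\sigma(z)$-Lipschitz in $u$.

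Fix $y$, put $a=\sigma(y)$, and work in normal coordinates at $y$. The map $\Psi$ is smooth and $\Psi(z,0)=z$. By (8) and $a\le\eta$, on $B(y,3a)$ we have
$$
DS_u=I+O(\eta),\qquad D^2S_u=O(\eta/a).
$$
Every preimage of $y$ lies in $B(y,2a)$, and the contraction principle shows that there is exactly one. So $S_u$ is a diffeomorphism with $\operatorname{Lip}S_u\le1+C\eta$. The density $q_u=(q/\operatorname{Jac}S_u)\circ S_u^{-1}$ of $(S_u)_\#\nu$ satisfies
$$
|q_u-q|\le C\eta,\qquad|\nabla q_u|\le C\eta/\sigma. \tag{11}
$$
Let $\bar m=\mathbb E\,(S_U)_\#m$ and $\bar\nu=\mathbb E\,(S_U)_\#\nu$. We write $\bar m-\nu$ as a divergence, in two parts.

*Step 2: from $\bar m$ to $\bar\nu$.* For a unit vector $e\in T_z\mathcal Z$, let $j_{z,e}$ be the density of the vector measure $\mathbb E[DS_U(z)e\,\delta_{S_U(z)}]$. With $b=\sigma(z)$ and $u'=\exp_z^{-1}(y)/b$, it equals
$$
j_{z,e}(y)=b^{-k}\operatorname{Jac}(\exp_z^{-1})(y)\int_{(T_z\mathcal Z)^\perp}\varphi(u'+u'')\,DS_{u'+u''}(z)e\;du''.
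$$
Here
$$
DS_u(z)e=D_1\Psi(z,bu)e+\langle\nabla\sigma(z),e\rangle\,D_2\Psi(z,bu)u
$$
is bounded together with its first two derivatives in $u$. Thus $j_{z,e}$ is a $C^2$ field supported in $B(z,b)$, and $|\nabla^ij_{z,e}|\le Cb^{-k-i}$ for $i\le2$.

Define $J_1=\mathbb E\int_0^1\ell\,j_{z_t,\dot z_t/\ell}\,dt$, where pairs with $\ell=0$ contribute zero. For a smooth test function $h$, differentiate $h(S_U(z_t))$ in $t$, with $U$ independent of the geodesic. This gives
$$
\int h\,d(\bar\nu-\bar m)=\int\langle\nabla h,J_1\rangle\,d\mathrm{vol},
$$
that is, $\bar m-\bar\nu=\operatorname{div}J_1$.

If $y\in B(z,\sigma(z))$, then $z\in B(y,2\sigma(y))$ and $\sigma(z)\ge\sigma(y)/2$. So (10) yields
$$
|\nabla^iJ_1|\le C\eta\,\sigma^{1-i},\qquad i=0,1,2. \tag{12}
$$

*Step 3: from $\bar\nu$ to $\nu$.* The field $Y_{t,u}=(\partial_tS_{tu})\circ S_{tu}^{-1}$ satisfies $|Y_{t,u}|\le C\sigma$ and $|\nabla Y_{t,u}|\le C\eta$, because $\partial_tS_{tu}(z)=\sigma(z)D_2\Psi(z,t\sigma(z)u)u$. Differentiating $\int h\circ S_{tU}\,d\nu$ in $t$ gives
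$$
\bar\nu-\nu=\operatorname{div}J_2,\qquad J_2=-\mathbb E\int_0^1q_{tU}\,Y_{t,U}\,dt.
$$
By (11), $|J_2|\le C\sigma$ and $|\nabla J_2|\le C\eta$.

*Step 4: Moser's flow.* By (11) and (12), $\bar m$ has the $C^1$ density $\bar q=\mathbb E\,q_U+\operatorname{div}J_1$, with
$$
|\bar q-q|\le C\eta,\qquad|\nabla\bar q|\le C\eta/\sigma.
$$
For small $\eta_0$, the densities $q^{(t)}=(1-t)\bar q+tq$ are bounded below by $c$. They solve the continuity equation with the $C^1$ velocity $w_t=(J_1+J_2)/q^{(t)}$. The bounds above give $|w_t|\le C\sigma$ and $|\nabla w_t|\le C\eta$.

The time-one flow $T$ therefore pushes $\bar m$ to $\nu$, and $\operatorname{Lip}T\le e^{C\eta}$. Along a trajectory $\sigma$ changes by a factor at most $e^{C\eta}$, so $\rho(T(z),z)\le C\sigma(z)$. The maps $\Phi_u=T\circ S_u$ have all the stated properties. ∎

## D REMOVING THE NOISE

*Proof of Proposition 3.1.* We may assume $W=W(f)>0$. Apply Lemmas B.1 and C.1 to $m=f_\#\mu$. Put $\Lambda=20\eta L$ and $r=(\sigma\circ f)/\Lambda$. By (8), $r$ is $\frac1{20}$-Lipschitz. Take a Whitney cover for $r$ and independent copies $V_j$ of $V$. Define
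$$
\chi_j(x)=\min\big\{1,\big(2-d(x,x_j)/r_j\big)_+\big\},\qquad
\xi(x)=\Xi\Big(\sum_j\chi_j(x)V_j\Big),\qquad
g(x)=\Phi_{\xi(x)}(f(x)).
$$

For each $x$, some $\chi_j(x)$ equals $1$. The sum is then uniform modulo the integer lattice, so $\xi(x)$ has exactly the law of $U$. Hence $\mathbb E\,g_\#\mu=\nu$.

If $\xi(x)$ and $\xi(x')$ involve a common $V_j$, then $d(x,x')\le4r_j\le5r(x)$. All hypotheses of Lemma A.2 therefore hold. With (9) and $\Lambda\ge\eta$, every realization satisfies $\operatorname{dist}_p(f,g)\le C\eta^{-1-k/p}W$, and some realization satisfies
$$
W(g)\le\eta^{-A}W^{1+\vartheta},\qquad\vartheta=\frac{p(s-k)}{(k+p)(2p+k)},
$$
for a suitable constant $A$.

It remains to bound $\operatorname{Lip}g$. We have $|\xi(x)-\xi(x')|\le C\,d(x,x')/r(x)$. If $d(x,x')\ge r(x)/2$, this holds because $\xi$ is bounded. Otherwise only indices with $x\in B(x_j,4r_j)$ matter. There are at most $C$ of them, and each such $\chi_j$ is $C/r(x)$-Lipschitz. Lemma C.1 now gives
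$$
\rho(g(x),g(x'))\le C\sigma(f(x))\,|\xi(x)-\xi(x')|+(1+C\eta)L\,d(x,x')\le(1+C\eta)L\,d(x,x').
$$
∎

**Lemma D.1.** *There is a constant $\alpha_1$ with the following property. If $\eta\in(0,\frac12]$, $L\ge1$, $\operatorname{Lip}f\le L$ and $W(f)\le\eta^{\alpha_1}$, then some exact $Q$ satisfies $\operatorname{Lip}Q\le(1+\eta)L$ and $\operatorname{dist}_p(f,Q)\le C\eta^{-1-k/p}W(f)$.*

*Proof.* Put $n=\max\{k+3,2A/\vartheta\}$ and $\epsilon_j=c\,\eta\,2^{-j}$ for $j\ge0$. Choose $c$ so small that
$$
\epsilon_0\le\eta_0,\qquad\epsilon_0^{\vartheta/2}\le\tfrac12,\qquad\prod_j(1+C\epsilon_j)\le1+\eta,
$$
with $C$ from Proposition 3.1. For large $\alpha_1$ we have $W(f)\le\epsilon_0^n$.

Start from $f_0=f$, and obtain $f_{j+1}$ from $f_j$ by Proposition 3.1 with parameter $\epsilon_j$. By induction, $W(f_j)\le2^{-nj}W(f)\le\epsilon_j^n$. Indeed, this bound permits the next step, and
$$
W(f_{j+1})\le\epsilon_j^{\,n\vartheta-A}\,W(f_j)\le\epsilon_0^{\,n\vartheta/2}\,W(f_j)\le2^{-n}W(f_j).
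$$
All $f_j$ are $(1+\eta)L$-Lipschitz, and
$$
\sum_j\operatorname{dist}_p(f_j,f_{j+1})\le C\eta^{-1-k/p}W(f)\sum_j2^{j(1+k/p-n)}\le C\eta^{-1-k/p}W(f).
$$
By the Arzelà–Ascoli theorem a subsequence converges uniformly. Its limit is exact by (1), and it inherits both bounds. ∎

## E PROOF OF THEOREM 2.1(a) AND OF THE RATE

To treat large losses we build a coarse encoder directly. Let $\mathsf c$ be a cost on $\mathcal X\times\mathcal Z$ that is $1$-Lipschitz in each variable. Put $\mathrm{OT}(\mathsf c)=\min_{\Gamma\in\Pi(\mu,\nu)}\int\mathsf c\,d\Gamma$.

**Lemma E.1.** *For every $\epsilon\in(0,\frac12]$ there is an encoder $f$ with*
$$
\operatorname{Lip}f\le C\epsilon^{-2},\qquad W_1(f_\#\mu,\nu)\le C\epsilon,\qquad\int\mathsf c(x,f(x))\,d\mu\le\mathrm{OT}(\mathsf c)+C\epsilon.
$$

*Proof.* Apply Lemma A.1 with $r\equiv\epsilon$ and $\mu'=\mu$. Each cell $E_j$ has mass at most $(2\epsilon)^s$.

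Let $n=\lceil\log_2(1/\epsilon)\rceil$. The dyadic cubes of $\mathbb R^N$ induce nested partitions $\mathcal D_0,\dots,\mathcal D_n$ of $\mathcal Z$. The partition $\mathcal D_h$ has at most $C2^{hk}$ sets, each of diameter at most $C2^{-h}$. Choose a point $z_I$ in each $I\in\mathcal D_n$.

For an optimal $\Gamma$, put $y_{jI}=\Gamma(E_j\times I)/\mu(E_j)$. For a null cell use any probability vector. Each row of $(y_{jI})$ sums to one, and
$$
\sum_{j,I}\mu(E_j)\,y_{jI}\,\mathsf c(x_j,z_I)\le\mathrm{OT}(\mathsf c)+C\epsilon. \tag{13}
$$
The *load* of $D\in\mathcal D_h$ is $\sum_j\sum_{I\subset D}\mu(E_j)y_{jI}$. Initially it equals $\nu(D)$.

We now round the $y_{jI}$ following Beck and Fiala. Call a variable *floating* if it lies in $(0,1)$. Call $D$ *active* if its load involves more than $2(n+1)$ floating variables.

Suppose that $F>0$ variables are floating. At most $F/2$ rows contain one, and fewer than $F/2$ sets are active. So some nonzero change of the floating variables preserves all row sums and all active loads. Follow it, with the sign that does not increase the left side of (13), until another variable reaches $0$ or $1$. Repeat until none is floating.

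A load changes only after its set becomes inactive, and hence by at most $2(n+1)(2\epsilon)^s$ in total. We obtain a map $f_0$ that is constant on each $E_j$ and has cost at most $\mathrm{OT}(\mathsf c)+C\epsilon$. Match mass inside the sets of $\mathcal D_n$, then inside those of $\mathcal D_{n-1}$, and so on. This gives
$$
\begin{aligned}
W_1\big((f_0)_\#\mu,\nu\big)&\le C\epsilon+C\sum_{h=0}^n2^{-h}\sum_{D\in\mathcal D_h}\big|(f_0)_\#\mu(D)-\nu(D)\big|\\
&\le C\epsilon+C(n+1)^2\epsilon^{1+s-k}\le C\epsilon.
\end{aligned}
$$

Finally fix $z_*\in\mathcal Z$. For each $j$, choose a minimizing geodesic from $z_*$ to the value of $f_0$ on $E_j$. For $x\in E_j$, let $f(x)$ be the point a fraction $\theta(x)$ along it.

Within a cell, $\theta$ is $\epsilon^{-2}$-Lipschitz. For $x,x'$ in different cells, $\theta(x)+\theta(x')\le2\epsilon^{-2}d(x,x')$. Hence $\operatorname{Lip}f\le C\epsilon^{-2}$. Since $f=f_0$ outside a set of mass $C\epsilon$, the other two bounds persist. ∎

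*Proof of Theorem 2.1(a).* Use Lemma E.1 with $\mathsf c=0$ and a small constant $\epsilon$. Since $W_p^p\le CW_1$ on $\mathcal Z$, Lemma D.1 applies to the resulting map with $\eta=\frac12$. This gives one exact encoder $Q_0$ whose Lipschitz constant is at most a constant $L_0\ge1$.

Take any $\alpha\ge\max\{\alpha_1,k+1\}$. If $W(f)\le\eta^\alpha$, apply Lemma D.1. Otherwise take $Q=Q_0$, for which $\operatorname{dist}_p(f,Q)\le\operatorname{diam}\mathcal Z\le C\eta^{-\alpha}W(f)$. ∎

**Corollary E.2.** *After enlarging $L_0$, for every $L\ge L_0$ there is an exact $L$-Lipschitz encoder $Q$ with*
$$
\int\mathsf c(x,Q(x))\,d\mu\le\mathrm{OT}(\mathsf c)+CL^{-1/2}.
$$

*Proof.* Apply Lemma E.1 with $\epsilon$ a large constant multiple of $L^{-1/2}$, so that $\operatorname{Lip}f\le L/2$. Round $f$ by Theorem 2.1(a) with $p=1$ and $\eta=\frac12$. The cost changes by at most $\operatorname{dist}_1(f,Q)\le C\epsilon$. ∎

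The cost $d(x,G(z))^p$ is $p(1+\gamma)\Delta^{p-1}$-Lipschitz in each variable. So Corollary E.2, (2) and (3) prove (5).

## F PROOF OF THEOREM 2.1(b)

We need a nearly optimal coupling whose jumps are bounded by a slowly varying function. For $p=1$ an optimal coupling may have long jumps, and we break them up.

**Lemma F.1.** *Let $0<W=W_p(m,\nu)\le\eta_0^{k+3}$ and $\delta\in(0,\frac12]$. There are a positive $\frac1{20}$-Lipschitz function $\tau$ and a coupling $\pi'\in\Pi(m,\nu)$ such that $\rho(z,z')\le C\tau(z)$ for $\pi'$-almost every $(z,z')$, and*
$$
\Big(\int\rho^p\,d\pi'\Big)^{1/p}\le(1+C\delta)W,\qquad\|\tau\|_p\le C\delta^{-k-1}W,\qquad\max\tau\le C\delta^{-1}W^{p/(k+p)}.
$$

*Proof.* Take $\sigma$ from Lemma B.1 with $\eta=\eta_0$. If $p>1$, use $\tau=\sigma$ and $\pi'=\pi$.

Let $p=1$, and put
$$
\tau(z)=\max_w\big(\sigma(w)/\delta-\rho(z,w)/20\big)\ \ge\ \sigma(z)/\delta.
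$$
For a Whitney cover $B(y_i,\sigma_i)$ for $\sigma$, we have $\tau\le\sum_i(2\sigma_i/\delta)\mathbf 1_{B(y_i,C\sigma_i/\delta)}$. So (7) and (9) give the bounds on $\tau$.

Let $\pi_0$ be the law of $(z,\Phi_U(z))$ for $z\sim m$. By Lemma C.1 it couples $m$ and $\nu$. For its pairs $(a,b)$, the values $\sigma(a)$ and $\sigma(b)$ are comparable, and $\rho(a,b)\le C\sigma(b)$. Its cost is therefore at most $C\|\sigma\|_1\le CW$.

On the random geodesic $(z_t)$, mark the points $w_1,\dots,w_n$ at which
$$
\int_0^t\frac{\ell}{\tau(z_{t'})}\,dt'\in\Theta+\mathbb Z,
$$
where $\Theta$ is independent and uniform on $[0,1]$. The expected counting measure of the marks is $\tau^{-1}v$. The marks cut the geodesic into arcs, and an arc starting at $w$ has length at most $2\tau(w)$.

For each mark $w_i$, draw $(a_i,b_i)$ from $\pi_0$ conditioned on $b_i\in B(w_i,\sigma(w_i))$. Let $\pi_1$ be the expected counting measure of these pairs. By (10), its density with respect to $\pi_0$ at $(a,b)$ is
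$$
\int\frac{\mathbf 1\{\rho(b,w)\le\sigma(w)\}}{\nu(B(w,\sigma(w)))}\,\frac{dv(w)}{\tau(w)}\le C\delta\,\sigma(b)^{-k-1}\,v\big(B(b,2\sigma(b))\big)\le C_1\delta.
$$

Let $\pi_2$ be the expected counting measure of the pairs
$$
(z_0,b_1),\ (a_1,b_2),\ \dots,\ (a_n,z_1),
$$
or of $(z_0,z_1)$ when $n=0$. The signed measure $\pi_2-\pi_1$ has marginals $m$ and $\nu$. Hence
$$
\pi'=\frac{\pi_2+(C_1\delta\,\pi_0-\pi_1)}{1+C_1\delta}
$$
is a nonnegative coupling of $m$ and $\nu$.

The points $a_i,b_i$ lie within $C\sigma(w_i)$ of $w_i$, and $\sigma$ is comparable at these three points. Since $\sigma\le\tau$, every pair of $\pi'$ has length at most $C\tau$ at its first point. Finally $v(\mathcal Z)=W$, so
$$
\int\rho\,d\pi_2\le W+C\int\frac\sigma\tau\,dv\le(1+C\delta)W.
$$
Adding the cost of $C_1\delta\,\pi_0$ completes the proof. ∎

*Proof of Theorem 2.1(b).* The lower bound is (1). For the upper bound assume $W=W(f)>0$, and put $\delta=c\eta$. It suffices to find an exact $Q$ with $\operatorname{Lip}Q\le\delta^{-C}L$ and $\operatorname{dist}_p(f,Q)\le(1+C\delta)W$. Let $\alpha_2$ be a large constant.

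*Case 1: $W>\delta^{\alpha_2}$.* Replace $d$ by $Ld$. Since $L\ge1$, (A1) still holds with the same constants. The cost $\rho(f(x),z)^p$ is now $C$-Lipschitz in each variable, and its optimal value is $W^p$. For every $K\ge L_0$, Corollary E.2 gives an exact $Q$ with $\operatorname{Lip}Q\le KL$ in the original metric and
$$
\operatorname{dist}_p(f,Q)^p\le W^p+CK^{-1/2}.
$$
Take $K$ to be a large power of $1/\delta$.

*Case 2: $W\le\delta^{\alpha_2}$.* Apply Lemma F.1 to $m=f_\#\mu$. For large $\alpha_2$ we have $\tau\le1$, and all latent balls of radius $C\tau$ used below are geodesically convex and much smaller than the injectivity radius.

Let $\kappa\in(0,\frac12]$, and put $r=\kappa\,(\tau\circ f)/L$. Take a Whitney cover for $r$, and apply Lemma A.1 with $\epsilon=\kappa^p$ and $\mu'=(\tau\circ f)^p\mu$. For $x,x'$ in the same cell,
$$
d(x,x')\le5r(x),\qquad\rho(f(x),f(x'))\le5\kappa\,\tau(f(x)). \tag{14}
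$$

By gluing, choose $(X,Z)$ with $X\sim\mu$ and $(f(X),Z)\sim\pi'$. Independently for each cell, draw $Z_j$ from the law of $Z$ given $X\in E_j$. For a null cell put $Z_j=f(x_j)$. Let $g_0=Z_j$ on $E_j$.

By (14), $g_0$ satisfies the hypotheses of Lemma A.2 with scale $\tau$ and $\Lambda=L/\kappa$. Hence
$$
\|\tau\circ f\|_{L^p(\mu)}\le C\|\tau\|_p,\qquad\mathbb E\,W(g_0)\le C\kappa^{s/(2p+k)}\|\tau\|_p.
$$
The measure $\mathbb E\,(\mathrm{id},g_0)_\#\mu$ is the law of $(X',Z)$, where $X'$ is resampled from the cell of $X$. By (14) and Jensen's inequality,
$$
\mathbb E\operatorname{dist}_p(f,g_0)\le(1+C\delta)W+C\kappa\|\tau\|_p.
$$
Let $K_1$ be the factor in Theorem 2.1(a) for $\eta=\frac12$. Fix a realization of $g_0$ for which $\operatorname{dist}_p(f,g_0)+K_1W(g_0)$ is at most its mean.

To make $g_0$ Lipschitz, return to $f$ near the cell boundaries:
$$
g(x)=\exp_{f(x)}\big(\theta(x)\exp_{f(x)}^{-1}g_0(x)\big).
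$$
Lemma A.1 gives $\operatorname{dist}_p(g,g_0)\le C\kappa\|\tau\|_p$.

Within $E_j$, the formula for $g$ is $C$-Lipschitz in $f(x)$ and $C\tau(f(x_j))$-Lipschitz in $\theta(x)$. There $\theta$ is $1/(\kappa^pr_j)$-Lipschitz, and $\tau(f(x_j))/(\kappa^pr_j)=\kappa^{-p-1}L$. For $x,x'$ in different cells, the definition of $\theta$ gives $\rho(g(x),f(x))\le C\kappa^{-p-1}L\,d(x,x')$, and likewise at $x'$. Thus $\operatorname{Lip}g\le C\kappa^{-p-1}L$.

Now round $g$ by part (a). The resulting exact encoder $Q$ has $\operatorname{Lip}Q\le C\kappa^{-p-1}L$. By (1),
$$
\operatorname{dist}_p(f,Q)\le\operatorname{dist}_p(f,g)+K_1W(g)\le(1+C\delta)W+C\big(\kappa+\kappa^{s/(2p+k)}\big)\delta^{-k-1}W.
$$
Take $\kappa$ to be a large power of $\delta$. Enlarging $\alpha$, which does not affect part (a), completes the proof of Theorem 2.1. ∎

Finally, $\operatorname{Rec}(Q)\le\operatorname{Rec}(f)+\gamma\operatorname{dist}_p(f,Q)$. Applying the two parts of Theorem 2.1 to each $L$-Lipschitz $f$ gives (4), which completes the proof of Theorem 2.3. ∎
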